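\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\title{Local Curvature Determines the Dimension\\ of Huge-Scale Black-Box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the global minimization of a nonconvex black-box function of very many variables. A common remedy is to search only a random low-dimensional subspace. This is known to work when the function varies along one fixed subspace. We prove that it is enough for each Hessian, taken separately and only at near-optimal points, to have few large eigenvalues. The eigenvectors may rotate arbitrarily. If every such Hessian has at most $D$ degrees of freedom at ridge parameter $\mu$, then minimizing over a random subspace of dimension $D+\tilde{\cO}(\sqrt D)$ is at least as good as solving the full $\mu$-regularized problem. The leading term is optimal for every spectrum. We also characterize the query complexity of global optimization under arbitrary pointwise eigenvalue bounds $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$. When a minimizer lies within distance $R$, it is $\prod_i(1+\bar\lambda_iR^2/\eps)$, up to an absolute constant in the exponent. For convex functions, $\tilde{\cO}(D^2)$ queries suffice, with $\mu=\eps/R^2$. None of these bounds involves the ambient dimension.
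\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^d} f(x)
\end{equation}
when only noisy values of $f$ are available, $f$ need not be convex, and $d$ is much larger than any affordable number of queries. Some low-dimensional structure is then needed, and two kinds have been studied.

The first kind is \emph{global}: $f(x)=h(Ax)$ for one fixed matrix $A$ with $s\ll d$ rows. A random $s$-dimensional subspace then contains a global minimizer \citep{wang2013}, so \eqref{eq:problem} is really a small problem. The second kind is \emph{local}: few directions matter at each point, but they change from point to point. Examples are sparse gradients \citep{wang2018,cai2022,cai2021} and Hessians of low effective rank \citep{malladi2023,yue2023}. Local structure is what one observes in adversarial attacks \citep{cai2022} and in trained neural networks \citep{sagun2017}. So far it has mainly been used to make descent steps cheaper.

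Practitioners restrict \eqref{eq:problem} to small subspaces even when no global structure is in sight, and this often works \citep{chen2017,li2018}. \citet{cai2021} name the lack of guarantees for this practice as a motivation for their algorithm ZO-BCD. Their guarantee requires convexity and exactly sparse gradients, in coordinates that the user must supply. We ask whether local structure alone makes \eqref{eq:problem} a low-dimensional problem.

\subsection{Contributions}
We show that it does, and that the cost of letting the important directions rotate is of lower order. Let $D(\mu)$ be the largest value of $\sum_i\lambda_i/(\lambda_i+\mu)$, where the sum runs over the positive eigenvalues of a single Hessian. Our main result, Theorem~\ref{thm:main}, states that a random subspace $S$ of dimension slightly above $D(\mu)$ satisfies
\begin{equation}\label{eq:informal}
\E\inf_{x\in x_0+S}f(x)\ \le\ \min_{y\in\R^d}\Big\{f(y)+\frac\mu2\|y-x_0\|^2\Big\}.
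\end{equation}
No convexity is assumed. A version holds with high probability (Theorem~\ref{thm:whp}). To reach accuracy $\eps$, the Hessian needs to be controlled only at $\eps$-optimal points (Corollary~\ref{cor:hit}). Conversely, \eqref{eq:informal} requires dimension at least $D(\mu)$ for every convex quadratic (Proposition~\ref{prop:sharp}).

We then turn to query complexity. For convex $f$, we obtain a bound that is quadratic in $D(\eps/R^2)$ and otherwise polylogarithmic (Theorem~\ref{thm:convex}). For nonconvex $f$, we prove that the Laplace approximation of a Gaussian integral, computed with the worst pointwise spectrum, is always a lower bound (Theorem~\ref{thm:laplace}). It follows that random search finds a global $\eps$-minimizer with $\cO(\prod_i(1+\bar\lambda_iR^2/\eps))$ queries. For \emph{every} sequence of eigenvalue bounds, this is optimal up to an absolute constant in the exponent, even among algorithms that see derivatives (Theorem~\ref{thm:minimax}).

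Gradient sparsity and weak sparsity of the Hessian, the two structural hypotheses behind ZO-BCD, each bound $D(\mu)$ on their own. The domain in which the gradients are sparse need not be known (Section~\ref{sec:examples}).

\subsection{Relation to prior work}
Random embeddings were analyzed by \citet{wang2013}, \citet{qian2016} and \citet{cartis2023}. These works escape the curse of dimensionality by assuming a fixed effective subspace, exact or approximate. \citet{larsen2022} relate the required dimension to the Gaussian width of a sublevel set and estimate that width for quadratic wells. For quadratics, \eqref{eq:informal} is known to be nearly an equality \citep{derezinski2020}. To our knowledge, no dimension-free bound of this type was known for nonconvex functions whose eigenvectors vary.

The sparse-gradient methods cited above, and the later ones of \citet{qiu2024} and \citet{grapiglia2025}, find stationary points or minimizers of convex functions. The same holds for methods based on the Hessian spectrum \citep{malladi2023,yue2023,peng2026}. For convex functions with $L$-Lipschitz gradient, their query bounds grow at least like $\sqrt{LR^2/\eps}$, however fast the spectrum decays.

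Our proofs borrow several ideas. We reveal a Gaussian matrix one row and one column at a time, as in the bidiagonalization of \citet{silverstein1985}. We bound the Laplacian of a nonsmooth function through touching functions, as in \citet{calabi1958}. Theorem~\ref{thm:laplace} is a spectral form of the one-sided vanishing viscosity estimate for Hamilton--Jacobi equations \citep{lions1982,chaintron2025}. Our lower bounds hide a bump, following \citet{nemirovski1983}.

\subsection{Assumptions and notation}
We write $\|\cdot\|$ for the Euclidean norm and $f^*=\inf f$. A point $x$ is $\eps$-optimal if $f(x)\le f^*+\eps$. The notation $\tilde{\cO}$ hides logarithmic factors, none of which depends on $d$.

\begin{assumption}[Smoothness on a sublevel set]\label{as:smooth}
$f$ is continuous and bounded below. For some level $a\in(f^*,\infty]$ and some $L>0$, $f$ is $C^2$ on $U=\{x:f(x)<a\}$ and satisfies $\nabla^2f\preceq LI$ there.
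\end{assumption}

\begin{assumption}[Nearby solution]\label{as:near}
$f$ has a global minimizer within distance $R$ of the initial point $x_0$.
\end{assumption}

\begin{assumption}[Bounded noise]\label{as:noise}
A query at $x$ returns a number within $\sigma$ of $f(x)$.
\end{assumption}

Put $\kappa=LR^2/\eps$ and $F=\min\{f,a\}$, so that $F=f$ when $a=\infty$. The Moreau envelope of $F$ is
\[
F_\mu(x)=\min_y\Big\{F(y)+\frac\mu2\|y-x\|^2\Big\}.
\]
Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $\nabla^2f(x)$, and let $\lambda^+=\max\{\lambda,0\}$. For $\mu>0$ define
\[
D(\mu)=\sup_{x\in U}\sum_{i=1}^d\frac{\lambda_i^+(x)}{\lambda_i^+(x)+\mu},
\qquad
\Lambda(\mu)=\int_\mu^\infty D(t)\,\frac{dt}{t}.
\]
The function $D(\mu)$ is nonincreasing, and $\mu D(\mu)$ is nondecreasing. If $\lambda_i(x)\le\bar\lambda_i$ on $U$, with $\bar\lambda_i\ge0$, then
\begin{equation}\label{eq:profile}
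D(\mu)\le\sum_i\frac{\bar\lambda_i}{\bar\lambda_i+\mu},
\qquad
\Lambda(\mu)\le\sum_i\log\Big(1+\frac{\bar\lambda_i}{\mu}\Big).
\end{equation}
We do \emph{not} assume that one matrix with these eigenvalues dominates all the Hessians.

\section{Random subspaces}\label{sec:subspace}
Let $G\in\R^{d\times m}$ have independent standard Gaussian entries, so that its range is a uniformly random subspace. For $\mu>0$ and $\theta\ge0$, consider the reduced problem
\[
\Phi=\inf_{u\in\R^m}\Big\{F(x_0+Gu)+\frac{\theta\mu}{2}\|u\|^2\Big\}.
\]
The choice $\theta=0$ gives plain minimization over the subspace. A positive $\theta$ also bounds the region that a solver must search.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:smooth} holds. Let $K>0$ satisfy $K\ge D(\mu)+\theta$, and put $\ell=\log(1+L/\mu)$. If
\[
m\ge K+\sqrt{2K\ell}+2\ell+3,
\]
then $\E\,\Phi\le F_\mu(x_0)$ for every $x_0\in\R^d$.
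\end{theorem}

The idea of the proof is to chase a moving target. Given a target $y$, one direction in the subspace takes us exactly to the hyperplane through $y$ orthogonal to $y-x_0$. We land at $y$ plus Gaussian noise, typically very far from $y$. The target can follow this noise cheaply in all but about $D$ directions, whichever they happen to be along the way. So there is a new target, almost as good as $y$, whose squared distance from us is smaller by a factor of about $D/m$. The other $m-1$ directions are still independent Gaussians in the hyperplane, and we repeat.

Theorem~\ref{thm:main} also covers the practice of drawing a fresh subspace at every iteration. In expected function value, each exact subspace solve is as good as a full proximal step.

\subsection{Success with high probability}

\begin{theorem}\label{thm:whp}
Suppose Assumption~\ref{as:smooth} holds, and let $K$ be as in Theorem~\ref{thm:main}. If $z\ge1$ and $\sqrt m\ge\sqrt K+4z$, then with probability at least $1-2me^{-z^2/2}$,
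\[
\Phi-f^*\le\Big(1+\frac L\mu e^{-z^2}\Big)\big(F_\mu(x_0)-f^*\big).
\]
\end{theorem}

Take $a=f^*+\eps$, $\theta=0$ and $\mu=\eps/R^2$. Assumption~\ref{as:near} gives $F_\mu(x_0)\le f^*+\eps/2$. The bound above then yields $\Phi<a$ whenever $z^2>\log\kappa$, which proves the following.

\begin{corollary}\label{cor:hit}
Suppose Assumptions~\ref{as:smooth} and \ref{as:near} hold with $a=f^*+\eps$. Let $z\ge1$ satisfy $z^2>\log\kappa$, and let $\sqrt m>\sqrt{D(\eps/R^2)}+4z$. Then $x_0+\operatorname{range}(G)$ contains an $\eps$-optimal point with probability at least $1-2me^{-z^2/2}$.
\end{corollary}

Outside the set of $\eps$-optimal points, this corollary asks only that $f$ be continuous.

\subsection{The dimension cannot be reduced}

\begin{proposition}\label{prop:sharp}
Let $f(x)=\frac12x^\top Hx$ with $H\succeq0$, and take $a=\infty$ and $\theta=0$. If $\E\,\Phi\le F_\mu(x_0)$ for all $x_0$, then $m\ge D(\mu)$.
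\end{proposition}

Thus, up to lower-order terms, quadratics are the worst case among all functions with given eigenvalue bounds.

\section{The algorithms: random embedding and random search}\label{sec:algo}
Algorithm~\ref{alg} has one variant for convex problems and one for nonconvex problems. Both are classical, and our contribution is their analysis.

\begin{algorithm}[ht]
\caption{Random embedding and random search}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$: initial point; $R$: distance bound; $m$: subspace dimension; $\delta$: sampling radius; $N$: number of samples.
\IF{random embedding}
\STATE Draw a standard Gaussian matrix $G\in\R^{d\times m}$.
\STATE Approximately minimize $u\mapsto f(x_0+Gu)$ over $\|u\|\le4R$ by the method of \citet{lee2018}.
\STATE $\hat x\gets x_0+Gu$ for the resulting $u$.
\ELSIF{random search}
\STATE Query $x_0+\delta g_1,\dots,x_0+\delta g_N$, where the $g_j$ are independent standard Gaussian vectors.
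\STATE $\hat x\gets$ the point with the smallest observed value.
\ENDIF
\STATE \textbf{Output:} $\hat x$.
\end{algorithmic}
\end{algorithm}

\subsection{Convex problems}

\begin{theorem}\label{thm:convex}
Suppose $f$ is convex and Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $a=\infty$ and $\sigma=0$. Let $k\ge\max\{1,D(\eps/R^2)\}$ and $0<\zeta\le1/2$. For a suitable $m=\cO(k+\log(2+\kappa))$, the best of $\cO(\log(1/\zeta))$ runs of random embedding is $\eps$-optimal with probability at least $1-\zeta$. The runs use $\tilde{\cO}(k^2)$ queries. Apart from drawing $G$ and forming the points $x_0+Gu$, they use $\tilde{\cO}(k^3)$ arithmetic operations.
\end{theorem}

The hidden factors are powers of $\log(k+\kappa+1/\zeta)$. If $\lambda_i(x)\le Li^{-p}$ with $p>1$, we need $\tilde{\cO}(\kappa^{2/p})$ queries. This improves on the accelerated rate $\sqrt\kappa$ when $p>4$. If the eigenvalues decay geometrically, the number of queries is polylogarithmic in $\kappa$, without strong convexity.

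\subsection{Nonconvex problems}
Random search succeeds when the sublevel set has large Gaussian measure. We bound this measure through the following inequality.

\begin{theorem}\label{thm:laplace}
Suppose Assumption~\ref{as:smooth} holds, and let $g$ be a standard Gaussian vector in $\R^d$. For all $\beta,\mu>0$,
\[
\E\exp\Big(-\beta F\big(x_0+g/\sqrt{\beta\mu}\big)\Big)\ \ge\ \exp\Big(-\beta F_\mu(x_0)-\frac12\Lambda(\mu)\Big).
\]
\end{theorem}

Equality holds for the quadratics of Proposition~\ref{prop:sharp}.

\begin{corollary}\label{cor:search}
Suppose Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $a=f^*+\eps$. Let $t\ge1$, $\Lambda\ge\Lambda(\eps/(tR^2))$ and $0<\zeta<1$. Choose
\[
\delta^2=\frac{(2t-1)R^2}{\Lambda+2},\qquad N\ge5\exp\Big(\frac{t\Lambda}{2t-1}\Big)\log\frac1\zeta .
\]
Then random search returns an $(\eps+2\sigma)$-optimal point with probability at least $1-\zeta$.
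\end{corollary}

We now show that no method does much better. Fix $\bar\lambda_1\ge\dots\ge\bar\lambda_d\ge0$. Consider all $f$ that satisfy Assumptions~\ref{as:smooth} and \ref{as:near} with $a=f^*+\eps$ and have $\lambda_i(x)\le\bar\lambda_i$ on $U$. Let $N^*$ be the least number of exact queries with which a randomized algorithm finds an $\eps$-optimal point of every such $f$ with probability at least $1/2$.

\begin{theorem}\label{thm:minimax}
Put $\kappa_i=\bar\lambda_iR^2/\eps$ and $\mathcal V=\prod_{i}(1+\kappa_i)$. If $\kappa_1\ge49$, then
\[
\frac12\max\Big\{\mathcal V^{1/646},\ \prod_i\max\{1,\kappa_i/12\}^{1/2}\Big\}-1\ \le\ N^*\ \le\ 5\mathcal V .
\]
The lower bound remains true if both $\nabla^2f$ and $-\nabla^2f$ obey the eigenvalue bounds on all of $\R^d$, and if each query also returns the gradient and the Hessian.
\end{theorem}

We have not optimized the constant $646$. In the low-rank case the exponents match. Suppose that $\bar\lambda_1=\dots=\bar\lambda_s=L$ and that the other bounds are zero. Corollary~\ref{cor:search} with $t=\log\kappa$ then gives
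\[
\tfrac12(\kappa/12)^{s/2}-1\le N^*\le(C\kappa\log\kappa)^{s/2}
\]
for an absolute constant $C$.

\section{Sparsity in an unknown domain}\label{sec:examples}
\citet{cai2021} pass to a wavelet domain in order to make gradients sparser. The quantities $D$ and $\Lambda$ are invariant under rotations, so our bounds apply whenever a suitable domain exists, whether or not we know it. Below, $\|\cdot\|_*$ is the nuclear norm.

\begin{proposition}\label{prop:examples}
Suppose Assumption~\ref{as:smooth} holds.
\begin{enumerate}
\item Let $\mathcal W\subset\R^d$ be a finite or countable dictionary. If $\nabla f(x)$ is a linear combination of at most $s$ elements of $\mathcal W$ for every $x\in U$, then $\nabla^2f$ has rank at most $s$ on $U$.
\item If every Hessian on $U$ is the sum of a symmetric matrix of rank at most $s$ and one of nuclear norm at most $\tau$, then
\[
D(\mu)\le s+\tau/\mu,\qquad \Lambda(\mu)\le s\log(1+L/\mu)+\tau/\mu .
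\]
\item Let $f=\frac12\|r\|^2$ with $r\in C^2(\R^d,\R^s)$, and let $a=\eps$. Suppose $\|\sum_jc_j\nabla^2r_j\|_*\le B\|c\|$ on $U$ for all $c\in\R^s$. Then part 2 applies with $\tau=B\sqrt{2\eps}$.
\end{enumerate}
\end{proposition}

The nuclear norm is at most the entrywise $\ell_1$ norm, so weakly sparse Hessians fall under part 2 with $s=0$. Part 3 covers systems of a few nonlinear equations in many unknowns, whose solution sets are curved. Table~\ref{tab} lists the resulting bounds, together with two that follow from \eqref{eq:profile}.

\begin{table}[ht]
\centering
\caption{Upper bounds at $\mu=\eps/R^2$, for $\kappa\ge2$. The subspace dimension is governed by $D$, and the logarithm of the number of queries for global optimization by $\Lambda$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Each Hessian on $U$ has & $D$ & $\Lambda$\\
\midrule
rank at most $s$ & $s$ & $s\log(1+\kappa)$\\
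nuclear norm at most $\tau$ & $\tau R^2/\eps$ & $\tau R^2/\eps$\\
$\lambda_i\le Li^{-p}$ with $p>1$ & $\cO_p(\kappa^{1/p})$ & $\cO_p(\kappa^{1/p})$\\
$\lambda_i\le L2^{1-i}$ & $\cO(\log\kappa)$ & $\cO(\log^2\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

These classes go well beyond functions with a fixed effective subspace. Let $\varphi$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$, and put $f(x)=\sum_{j=2}^d\varphi(x_1-j)\cos x_j$. The Hessians of $f$ are bounded and have rank at most two. Yet $f$ is at uniform distance at least $1$ from every function $h(Ax)$ with $\operatorname{rank}A\le d-2$. Indeed, $\ker A$ contains a vector $v$ with $v_1=0$ and some $v_j\ne0$, and $f(je_1+tv)=\cos(tv_j)$.

\section{Conclusion}
The Hessian spectra at near-optimal points, each taken on its own, control both the dimension of a useful random subspace and the worst-case query complexity of global optimization.

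Our results concern unconstrained problems. The queries are dense and far from $x_0$ in Euclidean norm, so we do not retain the sublinear cost per iteration of ZO-BCD. Distant queries cannot be avoided in this generality (see the end of Appendix~\ref{app:algo}). We do not know whether the terms involving $\ell$ in Theorem~\ref{thm:main} are needed, and we do not claim that Theorem~\ref{thm:convex} is optimal for every spectrum.

\appendix

\section{Proofs for Section~\ref{sec:subspace}}
Throughout, Assumption~\ref{as:smooth} is in force. Define
\[
T(\nu)=\nu D(\nu)\quad(0<\nu<\infty),\qquad T(\infty)=\sup_{x\in U}\sum_i\lambda_i^+(x).
\]
The function $D$ is nonincreasing, and $\lambda\le(L+\mu)\lambda/(\lambda+\mu)$ for $0\le\lambda\le L$. So the hypothesis $K\ge D(\mu)+\theta$ gives
\begin{equation}\label{eq:TK}
T(\nu)+\theta\mu\le K\min\{\nu,L+\mu\}\qquad\text{for all }\nu\in[\mu,\infty].
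\end{equation}
For an affine subspace $\Pi\subseteq\R^d$ with direction space $V$, and for $x\in\Pi$, put
\[
F^\Pi_\nu(x)=\min_{y\in\Pi}\Big\{F(y)+\frac\nu2\|y-x\|^2\Big\},\qquad F^\Pi_\infty(x)=F(x).
\]
The minimum is attained because $F$ is continuous and bounded below. We have $f^*\le F_\nu^\Pi\le F$. For finite $\nu$, the function $F^\Pi_\nu-\frac\nu2\|\cdot\|^2$ is finite and concave, so $F^\Pi_\nu$ is continuous. Minimizing over the intermediate point $w$ gives, with the convention $1/0=\infty$,
\begin{equation}\label{eq:semigroup}
F^\Pi_{1/(t+t')}(x)=\min_{w\in\Pi}\Big\{F^\Pi_{1/t}(w)+\frac{\|w-x\|^2}{2t'}\Big\}\qquad(t\ge0,\ t'>0).
\end{equation}

The first lemma turns pointwise information about eigenvalues into a global estimate.

\begin{lemma}\label{lem:smooth}
Let $\nu\in(0,\infty]$, $x\in\Pi$ and $r\ge0$, and let $g$ be a standard Gaussian vector in $V$. Then
\[
\E\,F^\Pi_\nu(x+rg)\le F^\Pi_\nu(x)+\frac{r^2}{2}T(\nu).
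\]
\end{lemma}

\begin{proof}
Write $h=F_\nu^\Pi$ and $n=\dim V$. We may assume $n\ge1$. We first show that for every $x\in\Pi$ there is a $C^2$ function $q$, defined near $0$ in $V$, with
\begin{equation}\label{eq:touch}
q(0)=h(x),\qquad q(v)\ge h(x+v),\qquad \Delta q(0)\le T(\nu).
\end{equation}
Let $y$ attain the minimum that defines $h(x)$, taking $y=x$ if $\nu=\infty$. If $y\notin U$, then $h(x)\ge a$ while $h\le a$ everywhere, so $q\equiv a$ works.

Now let $y\in U$, and let $H$ be the Hessian of $f|_\Pi$ at $y$, with eigenvalues $\eta_1\ge\dots\ge\eta_n$. Cauchy interlacing gives $\eta_i\le\lambda_i(y)$. If $\nu=\infty$, take $q(v)=f(x+v)$. Otherwise let $H^+$ be the positive part of $H$, put $M=\nu(H^++\nu I)^{-1}$, and take
\[
q(v)=f(y+Mv)+\frac\nu2\|x-y+(I-M)v\|^2 .
\]
For small $v$, the point $y+Mv$ lies in $U\cap\Pi$ and competes in the minimum that defines $h(x+v)$. This gives the first two properties in \eqref{eq:touch}. For the third,
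\[
\Delta q(0)=\tr(MHM)+\nu\tr\big((I-M)^2\big)
\le\sum_i\frac{\nu^2\eta_i^++\nu(\eta_i^+)^2}{(\eta_i^++\nu)^2}
=\sum_i\frac{\nu\eta_i^+}{\eta_i^++\nu}\le T(\nu).
\]

Next fix $x\in\Pi$, $\rho>0$ and $T'>T(\nu)$. Let $w$ be the harmonic function on the ball $\|v\|\le\rho$ in $V$ with boundary values $h(x+v)$. The continuous function
\[
\chi(v)=h(x+v)-w(v)+\frac{T'}{2n}(\rho^2-\|v\|^2)
\]
vanishes on the boundary. Suppose it attained its minimum at an interior point. Replacing $h$ by its touching function at that point would give a $C^2$ function with a local minimum and Laplacian at most $T(\nu)-T'<0$. This is impossible, so $\chi(0)\ge0$.

The value $w(0)$ is the mean of $h$ over the sphere of radius $\rho$ about $x$. Letting $T'\downarrow T(\nu)$, this mean is at most $h(x)+T(\nu)\rho^2/(2n)$. Now take $\rho=r\|g\|$ and use $\E\|g\|^2=n$.
\end{proof}

For $x\in\Pi$ and a matrix $G$ whose $n$ columns are independent standard Gaussian vectors in $V$, write
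\[
\Phi_n(\Pi,x;G)=\inf_{u\in\R^n}\Big\{F(x+Gu)+\frac{\theta\mu}2\|u\|^2\Big\}.
\]
This is upper semicontinuous in $(x,G)$, hence measurable, and it lies between $f^*$ and $F(x)$.

\begin{lemma}\label{lem:step}
Let $n\ge2$ and let $x\neq y$ be points of $\Pi$. Let $V'$ be the orthogonal complement of $y-x$ in $V$, and put $\Pi'=y+V'$. There are functions $b$, $g$ and $G'$ of $G$ with the following properties. They are independent, $b$ is standard Gaussian in $\R^n$, $g$ is standard Gaussian in $V'$, and $G'$ has $n-1$ independent standard Gaussian columns in $V'$. Moreover, with $r=\|y-x\|/\|b\|$, almost surely
\[
\Phi_n(\Pi,x;G)\le\frac{\theta\mu}2r^2+\Phi_{n-1}(\Pi',y+rg;G').
\]
\end{lemma}

\begin{proof}
Let $e=(y-x)/\|y-x\|$ and $b=G^\top e$. Then $G=eb^\top+Z$, where $Z$ is independent of $b$ and has independent standard Gaussian columns in $V'$. Choose, measurably in $b$, a matrix $O$ whose columns form an orthonormal basis of $b^\perp$. Put $g=Zb/\|b\|$ and $G'=ZO$. Given $b$, rotation invariance shows that $g$ and $G'$ are independent and standard Gaussian.

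For $v\in\R^{n-1}$, let $u=rb/\|b\|+Ov$. Then $b^\top u=\|y-x\|$, so
\[
x+Gu=y+rg+G'v,\qquad \|u\|^2=r^2+\|v\|^2 .
\]
Taking the infimum over $v$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathsf S(n,\nu)$ be the statement that $\E\,\Phi_n(\Pi,x;G)\le F_\nu^\Pi(x)$ for every $\Pi$ and every $x\in\Pi$. Taking $u=0$ proves $\mathsf S(n,\infty)$. We claim that, for $n\ge3$ and $0<\nu'<\infty$,
\begin{equation}\label{eq:recursion}
\mathsf S(n-1,\nu)\ \text{ and }\ \nu'\ge\frac{T(\nu)+\theta\mu}{n-2}\quad\Longrightarrow\quad\mathsf S(n,\nu').
\end{equation}
Fix $y\in\Pi$ with $y\ne x$, and apply Lemma~\ref{lem:step}. Average over $G'$ using $\mathsf S(n-1,\nu)$, and then over $g$ using Lemma~\ref{lem:smooth}:
\[
\E[\Phi_n(\Pi,x;G)\mid b]\le\frac{\theta\mu}2r^2+\E_g F_\nu^{\Pi'}(y+rg)\le F(y)+\frac{r^2}2\big(T(\nu)+\theta\mu\big).
\]
Since $\E\|b\|^{-2}=1/(n-2)$, we get $\E\,\Phi_n(\Pi,x;G)\le F(y)+\frac{\nu'}2\|y-x\|^2$. This also holds for $y=x$. Minimizing over $y$ proves \eqref{eq:recursion}.

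Let $J=\lceil\sqrt{2K\ell}+2\ell\rceil\ge1$, so that $m\ge K+J+2$. For $0\le j\le J$ put
\[
n_j=m-J+j,\qquad \nu_j=\max\Big\{\mu,\ (L+\mu)\prod_{i=1}^j\frac K{K+i}\Big\}.
\]
For $j\ge1$ we have $n_j-2\ge K+j$ and $\nu_j\ge\nu_{j-1}K/(K+j)$. By \eqref{eq:TK}, $T(\infty)+\theta\mu\le K\nu_0$, so \eqref{eq:recursion} takes $\mathsf S(n_0,\infty)$ to $\mathsf S(n_1,\nu_1)$. For $j\ge2$, \eqref{eq:TK} gives $T(\nu_{j-1})+\theta\mu\le K\nu_{j-1}$, so \eqref{eq:recursion} takes $\mathsf S(n_{j-1},\nu_{j-1})$ to $\mathsf S(n_j,\nu_j)$. Thus $\mathsf S(m,\nu_J)$ holds.

Finally, $J(J-2\ell)\ge2K\ell$, and therefore
\[
\prod_{i=1}^J\frac K{K+i}\le\exp\Big(-\sum_{i=1}^J\frac i{K+J}\Big)\le\exp\Big(-\frac{J^2}{2(K+J)}\Big)\le e^{-\ell}=\frac\mu{L+\mu}.
\]
Hence $\nu_J=\mu$. Taking $\Pi=\R^d$ proves the theorem.
\end{proof}

For Theorem~\ref{thm:whp} we use the dual form of the Gaussian transportation inequality \citep{talagrand1996,bobkov1999}. It states that if $\phi$ is continuous and bounded below, and $g$ is standard Gaussian, then
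\begin{equation}\label{eq:BG}
\E\exp\Big(\inf_w\big\{\phi(w)+\tfrac12\|w-g\|^2\big\}\Big)\le\exp\big(\E\phi(g)\big).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $K$ be as in Theorem~\ref{thm:main}. Let $\mu\le\nu<\infty$, $y\in\Pi$ and $r,z>0$, and let $g$ be standard Gaussian in $V$. With probability at least $1-e^{-z^2/2}$,
\[
\frac{\theta\mu}2r^2+F^\Pi_\nu(y+rg)\le F(y)+\frac{\nu r^2}2(\sqrt K+z)^2 .
\]
\end{lemma}

\begin{proof}
Put $B=\sqrt K+z$, $t=\sqrt K/(\nu B)$ and $t'=z/(\nu B)$, so that $t+t'=1/\nu$. Let $\beta=t'/r^2$, and apply \eqref{eq:BG} to $\phi(w)=\beta F^\Pi_{1/t}(y+rw)$. By \eqref{eq:semigroup}, the infimum in \eqref{eq:BG} equals $\beta F_\nu^\Pi(y+rg)$. Markov's inequality and Lemma~\ref{lem:smooth} now give, with the stated probability,
\[
F_\nu^\Pi(y+rg)\le F(y)+\frac{r^2}2\Big(T(1/t)+\frac{z^2}{t'}\Big).
\]
Since $1/t\ge\mu$, \eqref{eq:TK} gives $T(1/t)+\theta\mu\le K/t$. It remains to note that $K/t+z^2/t'=\nu B^2$.
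\end{proof}

\begin{lemma}\label{lem:end}
For $x\in\Pi$ and $0<\nu<\infty$, we have $F(x)-f^*\le(1+L/\nu)(F^\Pi_\nu(x)-f^*)$.
\end{lemma}

\begin{proof}
At each point of a line, $F$ is touched from above by $f$ or by the constant $a$, and the touching function has second derivative at most $L$ along the line. The mean value argument of Lemma~\ref{lem:smooth}, with $n=1$, gives $\frac12(F(x+v)+F(x-v))\le F(x)+\frac L2\|v\|^2$. Hence the continuous function $F-\frac L2\|\cdot\|^2$ is concave on $\R^d$.

So for each $y$ there is a vector $p$ such that $F(y+v)\le F(y)+\langle p,v\rangle+\frac L2\|v\|^2$ for all $v$. Taking $v=-p/L$ shows that $\|p\|^2\le2L(F(y)-f^*)$. Therefore
\[
F(x)-f^*\le\Big(\sqrt{F(y)-f^*}+\sqrt{L/2}\,\|x-y\|\Big)^2\le\Big(1+\frac L\nu\Big)\Big(F(y)-f^*+\frac\nu2\|x-y\|^2\Big),
\]
where the last step is Cauchy--Schwarz. Now minimize over $y\in\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whp}]
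Put
\[
B=\sqrt K+z,\qquad J=\lceil z(B+z)/2\rceil,\qquad \nu_j=(1+z/B)^{2j}\mu,\qquad \eta=L/\nu_J .
\]
Since $\log(1+z/B)\ge z/(B+z)$, we have $\eta\le(L/\mu)e^{-z^2}$. Since $z\ge1$, we also have
\begin{equation}\label{eq:room}
m\ge(B+3z)^2\ge(B+2z)^2+J .
\end{equation}
We prove the following by downward induction on $j=J,\dots,0$. For every $\Pi$ and every $x\in\Pi$, with probability at least $1-2(J-j)e^{-z^2/2}$,
\begin{equation}\label{eq:induct}
\Phi_{m-j}(\Pi,x;G)-f^*\le(1+\eta)\big(F^\Pi_{\nu_j}(x)-f^*\big).
\end{equation}
The case $j=0$ implies the theorem, because $J\le m$. The case $j=J$ follows from Lemma~\ref{lem:end} by taking $u=0$.

Let $j<J$, and let $y$ attain the minimum that defines $F^\Pi_{\nu_j}(x)$. If $y=x$, take $u=0$. Otherwise apply Lemma~\ref{lem:step} with $n=m-j$. We have $\E\|b\|\ge\sqrt{n-1}\ge B+2z$ by \eqref{eq:room}. By Gaussian concentration, $\|b\|\ge B+z$ except with probability $e^{-z^2/2}$. On this event,
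\[
\nu_{j+1}r^2B^2\le\nu_j\|y-x\|^2 .
\]
Given $b$, apply Lemma~\ref{lem:tail} on $\Pi'$ with $\nu=\nu_{j+1}$. Given $b$ and $g$, apply the induction hypothesis at the point $y+rg\in\Pi'$. Outside events of total probability at most $2(J-j)e^{-z^2/2}$,
\begin{align*}
\Phi_n(\Pi,x;G)-f^*
&\le(1+\eta)\Big(\frac{\theta\mu}2r^2+F^{\Pi'}_{\nu_{j+1}}(y+rg)-f^*\Big)\\
&\le(1+\eta)\Big(F(y)+\frac{\nu_j}2\|y-x\|^2-f^*\Big).
\end{align*}
By the choice of $y$, this is \eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $P$ be the orthogonal projection onto the range of $H^{1/2}G$, and put $\xi=H^{1/2}x_0$. Then
\[
\Phi=\tfrac12\xi^\top(I-P)\xi,\qquad F_\mu(x_0)=\tfrac12\xi^\top\big(I-H(H+\mu I)^{-1}\big)\xi .
\]
The hypothesis says that $\E P\succeq H(H+\mu I)^{-1}$ on the range of $H$. Taking traces gives $m\ge\E\tr P\ge D(\mu)$.
\end{proof}

\section{Proofs for Section~\ref{sec:algo}}\label{app:algo}
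We use the following case of the main theorem of \citet{lee2018}. Let $\phi:\R^m\to\R$ be convex, let $\mathcal B$ be a ball, and let $0<\eta<1/2$. With probability bounded below by an absolute constant, their algorithm returns $u$ such that
\[
\phi(u)\le\min_{\mathcal B}\phi+\eta\big(\max_{\mathcal B}\phi-\min_{\mathcal B}\phi\big).
\]
It uses $\cO(m^2\log^{\cO(1)}(m/\eta))$ evaluations of $\phi$ and $\cO(m^3\log^{\cO(1)}(m/\eta))$ arithmetic operations.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $\mu=\eps/(10R^2)$ and $\theta=1$. Since $D(\mu)\le10k$, we may take $K=10k+1$. Let $m$ be the least integer allowed by Theorem~\ref{thm:main}. Then $\E\,\Phi-f^*\le\mu R^2/2=\eps/20$, so $\Phi\le f^*+\eps/2$ with probability at least $0.9$. On this event, a point $u$ attaining $\Phi$ satisfies $\|u\|^2\le10R^2$. Thus $\phi(u)=f(x_0+Gu)-f^*$ has minimum at most $\eps/2$ on $\mathcal B=\{\|u\|\le4R\}$.

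The ball $\mathcal B$ lies in the convex hull of the $2m$ points $\pm4R\sqrt m\,e_j$. By Lemma~\ref{lem:smooth} and \eqref{eq:TK}, the mean of $\phi$ at each of these points is at most
\[
\tfrac12LR^2+8R^2m\,T(\infty)\le9m^2(1+\kappa)\eps .
\]
Since $\phi$ is convex and nonnegative, $\max_{\mathcal B}\phi\le180m^3(1+\kappa)\eps$ with probability at least $0.9$.

Run the solver with $\eta=1/(360m^3(1+\kappa))$. Each run then returns an $\eps$-optimal point with constant probability. Independent repetition gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Fix an integer $n\ge1$, and put $h=1/(n\mu)$ and $r^2=h/\beta$. Let $t\ge0$ and $x,w\in\R^d$. We shift the Gaussian mean from $x$ to $w$, and then apply Jensen's inequality and Lemma~\ref{lem:smooth}:
\begin{align*}
\E e^{-\beta F_{1/t}(x+rg)}
&=\E\exp\Big(-\beta F_{1/t}(w+rg)-\frac{\langle g,w-x\rangle}r-\frac{\|w-x\|^2}{2r^2}\Big)\\
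&\ge\exp\Big(-\beta\Big[F_{1/t}(w)+\frac{\|w-x\|^2}{2h}\Big]-\frac h2T(1/t)\Big).
\end{align*}
Choosing the best $w$ and using \eqref{eq:semigroup}, we obtain
\[
\E e^{-\beta F_{1/t}(x+rg)}\ge e^{-hT(1/t)/2}\,e^{-\beta F_{1/(t+h)}(x)}.
\]
The vector $g/\sqrt{\beta\mu}$ is distributed as a sum of $n$ independent copies of $rg$. Integrating them out one at a time, with $t=0,h,\dots,(n-1)h$, gives
\[
\E e^{-\beta F(x_0+g/\sqrt{\beta\mu})}\ge\exp\Big(-\beta F_\mu(x_0)-\frac h2\sum_{j=0}^{n-1}T\big(1/(jh)\big)\Big).
\]
The function $t\mapsto T(1/t)$ is bounded and monotone. As $n\to\infty$, the Riemann sum $h\sum_jT(1/(jh))$ therefore tends to $\int_0^{1/\mu}T(1/t)\,dt=\Lambda(\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
We may assume $f^*=0$. Put $\mu=\eps/(tR^2)$, $c=t(\Lambda+2)/(2t-1)$ and $\beta=c/\eps$. Then $\delta^2=1/(\beta\mu)$ and $F_\mu(x_0)\le\eps/(2t)$.

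Let $p$ be the probability that $x_0+\delta g\in U$. We have $F\ge0$ everywhere and $F=\eps$ outside $U$. Theorem~\ref{thm:laplace} gives
\[
p+e^{-c}\ge\E e^{-\beta F(x_0+\delta g)}\ge\exp\Big(-\frac c{2t}-\frac\Lambda2\Big)=e^{1-c}.
\]
Since $c\le t\Lambda/(2t-1)+2$ and $(e-1)e^{-2}>1/5$, we get $p\ge\frac15\exp(-t\Lambda/(2t-1))$. So some sample lies in $U$ with probability at least $1-\zeta$. The true value at the returned point exceeds the value at that sample by at most $2\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from \eqref{eq:profile} and Corollary~\ref{cor:search}, with $t=1$, $\Lambda=\log\mathcal V$ and $\zeta=1/2$. For the lower bound, rescale so that $x_0=0$ and $R=\eps=1$. Then $\bar\lambda_i=\kappa_i$.

\emph{Hidden bumps.} For $\|v\|\le1$ and $Q\succeq0$, define
\[
f_{v,Q}(x)=-2\big((1-\|\xi\|^2)^+\big)^3,\qquad \xi=Q^{1/2}(x-v).
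\]
This function is $C^2$ and attains its minimum value $-2$ at $v$. It vanishes outside the closed set $A=\{x:\|\xi\|\le1\}$. On $A$, writing $t=\|\xi\|^2$, its Hessian is
\[
Q^{1/2}\big[12(1-t)^2I-48(1-t)\xi\xi^\top\big]Q^{1/2}.
\]
The eigenvalues of the bracket are among $12(1-t)^2$ and $12(1-t)(1-5t)$, and both lie in $[-12,12]$. Thus $\pm\nabla^2f_{v,Q}\preceq12Q$. So $f_{v,Q}$ is admissible if, for all $i$, the $i$-th largest eigenvalue of $12Q$ is at most $\kappa_i$.

Suppose $(v,Q)$ is random and every fixed $x$ lies in $A$ with probability at most $p$. Run an $N$-query algorithm on the zero function. With probability at least $1-(N+1)p$, its queries and its output all miss $A$. In that case the run on $f_{v,Q}$ is identical, derivatives included, and the output has error $2$. Hence $N^*+1\ge1/(2p)$. We use two distributions.

\emph{Large eigenvalues.} Let $k$ be the number of indices with $\kappa_i>12$. Take $12Q=\diag(\kappa_1,\dots,\kappa_k,0,\dots,0)$, and let $v$ be uniform in the unit ball of the first $k$ coordinates. Comparing volumes gives $p\le e^{-P_1}$, where
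\[
P_1=\frac12\sum_{i\le k}\log(\kappa_i/12).
\]
This gives the product in the lower bound.

\emph{Small eigenvalues.} Put $b_1=0$, $b_i=\min\{\kappa_i,1\}$ for $i\ge2$, and $S=\sum_ib_i$. Suppose $S>0$. Let $v$ be the unit vector with entries $\pm\sqrt{b_i/S}$, where the signs are independent and uniform. Take
\[
12Q=48vv^\top+\diag(b_1,\dots,b_d).
\]
The largest eigenvalue of $12Q$ is at most $49\le\kappa_1$. By interlacing for a rank-one update, the $i$-th is at most $b_i\le\kappa_i$ for $i\ge2$.

If $x\in A$, then $4\langle v,x-v\rangle^2\le1$ and $\sum_ib_i(x_i-v_i)^2\le12$. Consequently
\[
\langle v,x\rangle\ge\frac12\qquad\text{and}\qquad\sum_ib_ix_i^2\le(\sqrt{12}+1)^2<20 .
\]
The second condition does not involve the signs. For any fixed $x$ that satisfies it, Hoeffding's inequality bounds the probability of the first by $e^{-P_2}$, where $P_2=S/160$.

\emph{Combining the two.} We have $\log(1+\kappa_i)\le3\log(\kappa_i/12)$ when $\kappa_i\ge49$. When $\kappa_i<49$, we have $i\ge2$ and $\log(1+\kappa_i)\le4b_i$. Thus $\log\mathcal V\le6P_1+640P_2$, with $P_2=0$ if $S=0$. It follows that $\max\{P_1,P_2\}\ge(\log\mathcal V)/646$.
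\end{proof}

The same construction shows why distant queries are necessary. Take $Q=4vv^\top$ with $v$ uniform on the unit sphere, so that all Hessians have rank at most one. A point of norm at most $\rho$ lies in $A$ with probability at most $e^{-d/(8\rho^2)}$. An algorithm whose queries and output stay within a constant multiple of $R$ from $x_0$ therefore needs $e^{\Omega(d)}$ queries.

\section{Proofs for Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{Part 1.} Suppose $\nabla^2f(x)$ has rank greater than $s$ at some $x\in U$. Let $W$ be spanned by $s+1$ orthonormal eigenvectors with nonzero eigenvalues, and let $P_W$ be the orthogonal projection onto $W$. The map $w\mapsto P_W\nabla f(x+w)$, defined near $0$ in $W$, has invertible derivative at $0$. So its image has nonempty interior in $W$. But this image lies in a countable union of subspaces of dimension at most $s$, which has measure zero in $W$. This is a contradiction.

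\emph{Part 2.} Write $\nabla^2f(x)=H_1+H_2$ with $\operatorname{rank}H_1\le s$ and $\|H_2\|_*\le\tau$. By Weyl's inequality, $\lambda_{s+i}(x)$ is at most the $i$-th largest eigenvalue of $H_2$. Hence $\sum_{i>s}\lambda_i^+(x)\le\tau$, and
\[
D(t)\le\frac{sL}{L+t}+\frac\tau t\qquad\text{for all }t>0 .
\]
Taking $t=\mu$ gives the first bound. Integrating against $dt/t$ gives the second.

\emph{Part 3.} We have $\nabla^2f=\sum_j\nabla r_j\nabla r_j^\top+\sum_jr_j\nabla^2r_j$. The first sum has rank at most $s$. On $U$ we have $\|r\|<\sqrt{2\eps}$, so the second sum has nuclear norm at most $B\sqrt{2\eps}$.
\end{proof}

\end{document}
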